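\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\eps{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\title[Finiteness of the crack in $\ell^p$-type cohesive fracture]{On the finiteness and closedness of the crack in $\ell^p$-type cohesive fracture, for small $p>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Locally bounded minimizers of the scalar cohesive fracture energy with surface density $|\jump u|^p$, $p\in(0,1)$, are studied in dimension $n\ge2$, with no prescribed crack path. The density vanishes with the opening, so finite energy does not imply a crack of finite area. It is proved that, for $p\le p_0(n)$, the jump set of a minimizer nevertheless has locally finite area, is essentially closed, and is Ahlfors regular with constants depending only on $n$. This extends the De Giorgi--Carriero--Leaci theorem to a cohesive law without activation threshold. In the same range of $p$, the points where the opening degenerates lie in a closed set of Minkowski dimension at most $n-1-p/(2-p)$. All estimates are interior, and $p_0(n)>0$ is not explicit. For larger $p<1$ the closure of the jump set is shown to have dimension at most $n-1+p/(2-p)$, and finiteness is left open.

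\medskip
\noindent{\bf keywords:} cohesive fracture, free discontinuity problems, nonconvex $\ell^p$ energies, strong solutions, density estimates.

\smallskip
\noindent{\bf math. subclass:} 49Q20, 49N60, 74R10
\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with minimizers of the nonconvex energy
\begin{equation}\label{energy}
J(u;\Omega)=\frac12\int_\Omega|\nabla u|^2\,dx+\beta\int_{S_u\cap\Omega}|\jump u|^p\,d\Hn,
\end{equation}
where $\Omega\subset\R^n$ is open, $n\ge2$, $\beta>0$ and $p\in(0,1)$. Here $u$ is a scalar $SBV$ function, $\nabla u$ is its approximate gradient, $S_u$ is its jump set and $\jump u=u^+-u^-$ is the opening.

Such energies model cohesive fracture in the sense of Barenblatt \cite{Ba}. Ghilli and Kunisch \cite[Section 3.3]{GK} used the $\ell^p$-term as a cohesive law for a bar with one prescribed crack point, as an instance of sparse optimization. In finite dimensions, with an invertible matrix inside the $\ell^p$-term, they also bound the nonzero entries away from zero \cite[Corollary 4.2]{GK}. When $n\ge2$ and the crack is free, the corresponding sparsity question is whether $S_u$ is a crack in the usual sense, that is, a closed set of finite area. The energy alone does not decide this, since a dense family of microcracks of infinite total area can have arbitrarily small energy. A uniform lower bound on the opening cannot be expected either, because a crack closes at its front.

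We answer the question for small exponents. Let $\Gamma$ be the closure of $S_u$ in $\Omega$. Theorem \ref{main} provides $p_0>0$ and $C$, depending only on $n$, such that for $p\le p_0$ every locally bounded minimizer satisfies
\[
\Hn(\Gamma\setminus S_u)=0,\qquad C^{-1}r^{n-1}\le\Hn(\Gamma\cap B_r(x))\le Cr^{n-1}
\]
whenever $x\in\Gamma$ and $B_{2r}(x)\subset\Omega$. Thus the weak solutions given by the direct method are strong solutions: they are harmonic outside a relatively closed set of locally finite area. The discrete lower bound is replaced by two statements. Locally, the part of the crack with opening at most $t$ has area $O(t^p)$. Moreover, the opening is locally bounded below outside a closed set of dimension at most $n-1-p/(2-p)$.

The number $p_0$ comes from compactness arguments, and we do not know whether it covers the values $p=0.01$ and $p=0.1$ tested in \cite{GK}. For $p_0<p<1$ we do not prove finiteness. In that range we obtain a gradient bound, the lower density bound and $\dim\Gamma\le n-1+p/(2-p)$ (Theorem \ref{allp}).

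The proof compares $u$ with functions obtained by rounding its values at random. The natural size of $u$ at scale $r$ is $r^{1/(2-p)}$. A flat piece of crack whose opening is much larger than this cannot carry microcracks at any smaller scale. For small $p$ there are about $1/p$ dyadic scales over which the trivial estimate for the area deteriorates only by a fixed factor. At one of these scales, almost all of the crack is flat and widely open. Iterating on the remainder gives the result.

We now turn to earlier work. For $p=0$, \eqref{energy} is the Mumford--Shah functional. Finite area is then part of the energy, and essential closedness is the theorem of De Giorgi, Carriero and Leaci \cite{DCL}. For the subsequent theory see \cite{AFP,DLF,DPF} and the recent preprint \cite{OA}. For cohesive laws with infinite slope at the origin, weak solutions exist by Ambrosio's theorems \cite{Am,AFP}. Conti, Focardi and Iurlano \cite{CFI1,CFI2} developed approximation and relaxation results for these laws, allowing jump sets of infinite measure. For laws with finite slope, Dal Maso and Garroni \cite{DMG} bound the gradient where the minimizer is smooth, and Caffarelli, Cagnetti and Figalli \cite{CCF} prove regularity when the crack lies in a prescribed hyperplane. Evolutions with a free crack and an activation threshold are constructed in \cite{CF}. To our knowledge, finiteness of the crack for \eqref{energy} was not known for any $p\in(0,1)$ and $n\ge2$.

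Several ingredients are borrowed. Rounding to a randomly shifted grid is used for semicontinuity in \cite[Proposition 2.1]{CFI2}, following \cite{Am}. Our other roundings are inspired by metric labelling and tree embeddings \cite{KT,FRT}, and the telescoping volume ratios in Lemma \ref{area} are modelled on \cite{FRT}. Lemmas \ref{one} and \ref{two} are analogues of the elimination property of minimal partitions \cite{Le}. The harmonic blow-up follows \cite{DCL}, detecting half-spaces along lines is an idea from \cite{CKN}, and the final iteration is in the spirit of \cite{DPF}.

Section \ref{sec:apriori} contains existence and the a priori estimates. Section \ref{sec:eps} proves an $\eps$-regularity theorem and its consequences for all $p\in(0,1)$. Section \ref{sec:finite} treats small $p$ and proves the main theorem.

\section{Existence and a priori estimates}\label{sec:apriori}
We use the notation of \cite{AFP}. We call $u\in SBV_{\rm loc}(\Omega)\cap L^\infty_{\rm loc}(\Omega)$ a \emph{minimizer in $\Omega$} if its energy is locally finite and $J(u;U)\le J(v;U)$ for all open $U$ and all $v\in SBV_{\rm loc}(\Omega)$ with $\{v\ne u\}\Subset U\Subset\Omega$. The following result is classical.

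\begin{proposition}\label{exist}
Let $\Omega\Subset\Omega'$ be bounded open sets and $u_0\in H^1(\Omega')\cap L^\infty(\Omega')$. Then $J(\cdot\,;\Omega')$ attains its minimum among the functions of $SBV(\Omega')$ which equal $u_0$ outside $\Omega$, at a function which is a minimizer in $\Omega$.
\end{proposition}
\begin{proof}
Truncation at $\pm\|u_0\|_\infty$ does not increase $J$. Since $t^p$ is concave and $t^p/t\to\infty$ as $t\to0$, the compactness and semicontinuity theorems \cite[Theorems 4.7, 4.8]{AFP} apply to a truncated minimizing sequence.
\end{proof}

\subsection{Scaling and comparison}
We set
\[
\alpha=\frac1{2-p},\qquad \kappa=p\alpha=2\alpha-1,\qquad p_1=\frac1{500},
\]
and note that $(1-p)\alpha=1-\alpha$. Replacing $u$ by $\beta^{-\alpha}u$, we assume $\beta=1$, except in the statements of Theorems \ref{allp} and \ref{main}. If $u$ is a minimizer, then so is
\[
u_{x,r}(y)=r^{-\alpha}u(x+ry),\qquad\text{and}\qquad J(u;B_r(x))=r^{n-1+\kappa}J(u_{x,r};B_1).
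\]
We write
\[
w=|\jump u|,\qquad \mu=w^p\,\Hn\llcorner S_u,\qquad \mathcal D(U)=\int_U|\nabla u|^2\,dx.
\]
Sets such as $\{w\le t\}$ are understood as subsets of $S_u$. Outside the support of $\mu$, a minimizer belongs to $H^1_{\rm loc}$ and is harmonic. Hence this support is $\Gamma=\overline{S_u}\cap\Omega$.

Constants depend only on $n$ and on an upper bound $\bar p<1$ for $p$. When $p\le p_1$ we take $\bar p=1/2$, so that they depend only on $n$. The symbol $\E$ denotes the mean over random parameters.

Let $L_t=\partial^*\{u>t\}\setminus S_u$. For Borel $f\ge0$ the coarea formula gives
\begin{equation}\label{coarea}
\int_\R f(t)\,\Hn(L_t\cap U)\,dt=\int_Uf(u)|\nabla u|\,dx.
\end{equation}
Let $g:\R\to\R$ be piecewise Lipschitz, with a locally finite set of discontinuities $t_i$. If the $t_i$ avoid a null set of levels, then $g(u)\in SBV_{\rm loc}$. Its traces on $S_u$ are $g(u^\pm)$, and its other jumps lie on the sets $L_{t_i}$. Replacing $u$ by $g(u)$ in $B_\rho\Subset\Omega$, we get for a.e. $\rho$
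\begin{multline}\label{compare}
\frac12\int_{B_\rho}(1-g'(u)^2)|\nabla u|^2\,dx+\int_{S_u\cap B_\rho}\big(w^p-|g(u^+)-g(u^-)|^p\big)\,d\Hn\\
\le\sum_i|\jump g(t_i)|^p\,\Hn(L_{t_i}\cap B_\rho)+\int_{\partial B_\rho}|g(u)-u|^p\,d\Hn.
\end{multline}
We call the second integrand the \emph{gain} of the jump. Below, $g$ always depends on a parameter, and the exceptional levels are avoided for almost every value of it.

Finally, let $t\le1$ and let $\theta$ be uniform in $(0,1)$. By \eqref{coarea}, and since a jump survives the rounding with probability $\min\{w/t,1\}$,
\begin{equation}\label{grid}
\E\,\Hn\big(S_{\lfloor u/t+\theta\rfloor}\cap U\big)\le\Hn(U\cap\{w>1\})+\frac1t\Big(\int_U|\nabla u|\,dx+\mu(U\cap\{w\le1\})\Big).
\end{equation}

\subsection{Elastic energy and small jumps}

\begin{lemma}\label{round}
Let $u$ be a minimizer in $\Omega$. If $B_r(x)\subset\Omega$, then
\begin{equation}\label{morrey}
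\mathcal D(B_r(x))+\mu(B_r(x)\cap\{w\le r^\alpha\})\le Cr^{n-1+\kappa}.
\end{equation}
If $\zeta:\Omega\to[0,1]$ is Lipschitz with compact support and $t>0$, then
\begin{equation}\label{taper}
\mu(\{\zeta=1\}\cap\{w\le t\})\le Ct^2\int|\nabla\zeta|^2\,dx+Ct^{p-1}\int_{\{\zeta>0\}}|\nabla u|\,dx.
\end{equation}
\end{lemma}
\begin{proof}
Let $g(y)=2t\lfloor y/(2t)+\theta\rfloor$ with $\theta$ uniform in $(0,1)$. Then $g$ is nondecreasing, $|g(y)-y|\le2t$ and $\E g(y)=y$. For $v=u+\zeta(g(u)-u)$ the mixed term in $|\nabla v|^2$ has mean zero, so
\[
\E|\nabla v|^2\le(1-\zeta)^2|\nabla u|^2+4t^2|\nabla\zeta|^2.
\]
Orient $S_u$ so that $u^+>u^-$. There $\jump v$ is nonnegative and has mean $w$, hence $\E\jump v^p\le w^p$ by Jensen's inequality. Where $\zeta=1$ and $w\le t$ we have $\jump v\in\{0,2t\}$, hence
\[
\E\jump v^p=(2t)^{p-1}w\le2^{p-1}w^p.
\]
By \eqref{coarea}, the jumps of $v$ outside $S_u$ cost on average at most $(2t)^{p-1}\int_{\{\zeta>0\}}|\nabla u|$. Minimality gives \eqref{taper}.

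For \eqref{morrey} we may assume $B_r(x)=B_1$. The same $g$ with $t=1$, inserted in \eqref{compare}, gives
\[
\tfrac12\mathcal D(B_\rho)+(1-2^{p-1})\,\mu(B_\rho\cap\{w\le1\})\le\int_{B_\rho}|\nabla u|\,dx+C\le\tfrac14\mathcal D(B_\rho)+C,
\]
and we let $\rho\to1$.
\end{proof}

\subsection{Large jumps: case $p\le p_1$}
The next bound does not depend on the oscillation of $u$. This matters because rescaling makes the oscillation large.

\begin{lemma}\label{area}
If $p\le p_1$ and $u$ is a minimizer in $B_{16}$, then
\[
\mathcal D(B_8)+\int_{S_u\cap B_8}\min\{w,1\}^p\,d\Hn\le C.
\]
\end{lemma}
\begin{proof}
Set $A(R)=\Hn(B_R\cap\{w>1\})$, which is finite for $R\le9$. By \eqref{morrey} it suffices to bound $A(8)$.

Let $8\le R<R'\le9$. Choose an integer $N$ with $4\le N^p\le5$ and set $t_j=N^j$ for $0\le j\le m$, where $m\ge1$ and $t_{m-1}$ exceeds the oscillation of $u$ in $B_9$. Let $\theta$ be uniform in $(0,t_m)$. The intervals $\theta+t_j[k,k+1)$, $k\in\mathbb Z$, are the cells of generation $j$, and the generations are nested. On each cell $I$ of generation $j$, let $g_j$ take the constant value $u(x_I)$, where $x_I$ is uniform in $B_{R'}\cap\{u\in I\}$. If this set is null, take any value in $I$. We write \eqref{compare} for $g_j$, multiply by $t_j^{-p}$, sum over $j$ and average.

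Consider a jump of size $w$ and put $q_j=w/t_j$. If $q_j>1$, the new jump is at most $w+2t_j$, so the weighted gain is at least $-2pq_j^{p-1}$. These terms add up to at least $-4p$. If $q_j\le1$, the traces lie in adjacent cells with probability $q_j$ and in the same cell otherwise. The mean weighted gain is then at least $q_j^p-2^pq_j$. This is at least $-pq_j^p$ for the first such $j$, and at least $q_j^p/2$ for the following ones. The total is therefore at least $\frac1{50}-5p\ge\frac1{100}$ if $w>1$, and at least $(\frac1{10}-p)w^p\ge0$ if $w\le1$.

The new jumps contribute at most $\sum_j2^pt_j^{-1}\int_{B_9}|\nabla u|\le C$.

For the boundary term, let $V_j(x)$ be the measure of the set of points of $B_{R'}$ at which $u$ lies in the same cell of generation $j$ as $u(x)$. For fixed $\theta$, the mean of $|g_j(u(x))-u(x)|^p$ is at most
\[
1+\sum_{i=1}^jt_i^p\,\frac{V_i-V_{i-1}}{V_j}\le1+\sum_{i=1}^jt_i^p\log\frac{V_i}{V_{i-1}}.
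\]
Since $\sum_{j\ge i}t_j^{-p}\le2t_i^{-p}$, the weighted sum over $j$ is at most $2+2\log(|B_{R'}|/V_0)$. By the isoperimetric inequality, \eqref{grid} and \eqref{morrey},
\[
\E\int_{B_{R'}}V_0^{-1/n}\,dx=\E\sum_I|B_{R'}\cap\{u\in I\}|^{1-1/n}\le C(1+A(R')),
\]
where $I$ runs over generation $0$. We average over $\rho\in(R,R')$ and apply Jensen's inequality to the logarithm. This gives
\[
A(R)\le\frac{C\log(2+A(R'))}{R'-R}\le\frac12A(R')+\frac C{(R'-R)^2}.
\]
The standard iteration \cite[Lemma 6.1]{Gi} yields $A(8)\le C$.
\end{proof}

\section{An $\eps$-regularity theorem}\label{sec:eps}
We show that if $u$ is close in measure to a constant, or to a flat crack with a large opening, then the same is true at all smaller scales.

\subsection{Elimination of rare values}

\begin{lemma}\label{wall}
Let $u=\ell\one_P+\varphi$ be a minimizer in a ball $B$, where $\ell>0$ and $(2|\varphi|)^p\le\eta\ell^p$ with $\eta\le1/8$. Then
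\begin{equation}\label{quasi}
(1-2\eta)\Per(P;U)\le\Per(Q;U)\qquad\text{if }P\triangle Q\Subset U\Subset B.
\end{equation}
Moreover, every bounded $BV$ function $f\ge0$ with compact support in $B$ satisfies
\begin{equation}\label{trace}
\int_{\partial^*P}(f^++f^-)\,d\Hn\le2|Df|(B\setminus\partial^*P).
\end{equation}
\end{lemma}
\begin{proof}
The set $P$ has locally finite perimeter, because $\one_P$ is a Lipschitz function of $u$. On $\partial^*P$, subadditivity gives $w^p\ge|\jump\varphi|^p+(1-2\eta)\ell^p$. Hence
\[
J(\varphi;U)+(1-2\eta)\ell^p\Per(P;U)\le J(u;U)\le J(\ell\one_Q+\varphi;U)\le J(\varphi;U)+\ell^p\Per(Q;U),
\]
which is \eqref{quasi}.

Let $F\subset P$ have finite perimeter, with $F\Subset B$. The competitor $u-\ell\one_F$ saves at least $\frac34\ell^p$ per unit area on $\partial^*F\cap\partial^*P$. It adds at most $\ell^p$ per unit area on the rest of $\partial^*F$, which lies, up to a null set, in the set $P^{(1)}$ of density points of $P$. Taking $F=P\cap\{f>t\}$ and integrating in $t$, we find that the trace of $f$ from $P$ has integral at most $2|Df|(P^{(1)})$. The same argument applies to $B\setminus P$.
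\end{proof}

\begin{lemma}\label{one}
There is $\eps_1>0$ with the following property. Let $2\le R\le8$, $s\ge1$, and let $u=\ell\one_P+\varphi$ be a minimizer in $B_R$. Assume either that $P=\emptyset$, or that $p\le1/2$ and the hypotheses of Lemma \ref{wall} hold. If $|B_R\cap\{|\varphi|>s\}|\le\eps_1$, then $|\varphi|^p\le2s^p$ a.e. in $B_{R-1}$.
\end{lemma}
\begin{proof}
For $t>s$ let $g_t(y)=s\operatorname{sgn}y$ if $s<|y|<t$, and $g_t(y)=y$ otherwise. As in \eqref{compare}, we compare $u$ with $\ell\one_P+g_t(\varphi)$ in $B_\rho$. We integrate over $t>s$ against $pt^{-1-p}dt$, which gives mass $y^{-p}$ to $(y,\infty)$. Put
\[
\Psi(y)=(1-s^p|y|^{-p})_+,\qquad f=\Psi(\varphi),\qquad F=\{|\varphi|>s\}.
\]
Let $G$ be the integrated gain of a jump outside $\partial^*P$ at which $\varphi$ has traces $y,z$. By symmetry we may assume $|z|\le y$. If $y\le s$ nothing changes, so let $y>s$.

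\textbf{Case 1:} $z\le s$. No $g_t$ increases the jump. For $t>y$ the jump is shortened by at least $y-s$, to a length at most $2s$. By concavity,
\[
G\ge y^{-p}\big((y+s)^p-(2s)^p\big)\ge\tfrac12\Psi(y).
\]

\textbf{Case 2:} $z>s$. Put $q=z/y$. The jump is unchanged for $t<z$, is at most $y$ for $z<t<y$, and vanishes for $t>y$. Thus
\[
G\ge(1-q)^p-\big(1-(1-q)^p\big)(q^{-p}-1)\ge(1-q)^p-q^{1-p}(1-q)\ge(1-4^{p-1})(1-q)^p,
\]
and $(1-q)^p\ge1-q^p\ge\Psi(y)-\Psi(z)$.

In both cases $G\ge c_0|\jump f|$, where $c_0=\min\{\frac12,1-4^{p-1}\}$.

The elastic energy decreases by $\frac12\int_{F\cap B_\rho}|\nabla\varphi|^2|\varphi|^{-p}$, and the new jumps cost at most $\int_{F\cap B_\rho}|\nabla\varphi|/|\varphi|$. On $F$ we have
\[
|\nabla f|\le\frac{|\nabla\varphi|}{|\varphi|},\qquad 2\frac{|\nabla\varphi|}{|\varphi|}\le\frac12|\nabla\varphi|^2|\varphi|^{-p}+2.
\]
On $\partial^*P$ the opening stays above $\ell/2$. A trace of $\varphi$ of modulus $y>s$ therefore has an integrated cost of at most
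\[
p(\ell/2)^{p-1}(y-s)y^{-p}\le(2y/\ell)^{1-p}\Psi(y)\le\tfrac18\Psi(y).
\]
The boundary term is at most $\Hn(F\cap\partial B_\rho)$. Altogether,
\[
c_0|Df|(B_\rho\setminus\partial^*P)\le\Hn(F\cap\partial B_\rho)+2|F\cap B_\rho|+\frac18\int_{\partial^*P\cap B_\rho}(f^++f^-)\,d\Hn.
\]
Let $\zeta$ be a radially nonincreasing cutoff in $B_R$, and integrate against $-\zeta'(\rho)\,d\rho$. If the last term is present, then $c_0=\frac12$ and \eqref{trace}, applied to $\zeta f$, absorbs it. Using \eqref{trace} again and the Sobolev inequality,
\begin{equation}\label{dg}
\|\zeta f\|_{L^{n/(n-1)}}\le C\int_F(\zeta+|\nabla\zeta|)\,dx.
\end{equation}
This holds for every level $s\ge1$. Set $s_k^p=(2-2^{-k})s^p$, $\rho_k=R-1+2^{-k-1}$ and $V_k=|B_{\rho_k}\cap\{|\varphi|>s_k\}|$. The function $f$ associated with $s_k$ is at least $2^{-k-2}$ on $\{|\varphi|>s_{k+1}\}$. Hence \eqref{dg} gives $V_{k+1}^{(n-1)/n}\le C4^kV_k$, and $V_k\to0$ if $\eps_1$ is small.
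\end{proof}

\begin{lemma}\label{two}
There is $\eps_2>0$ with the following property. Let $p\le p_1$ and $\ell^p\ge40$. Let $u$ be a minimizer in $B_6$ and $d=\dist(u,\{0,\ell\})$. If $|B_6\cap\{d>1\}|\le\eps_2$, then $d^p\le\ell^p/20$ a.e. in $B_4$ and $d^p\le2$ a.e. in $B_3$.
\end{lemma}
\begin{proof}
Lemma \ref{one} with $P=\emptyset$ and $s=2\ell$ gives $|u|^p\le4\ell^p$ in $B_5$.

We construct a rounding map, in units of $\ell$. Let $\sigma^p\in[\frac1{40},\frac1{20}]$, so that $\sigma\le20^{-500}$, and put
\[
h(y)=\Big(\big(\min\{|y|,|y-1|,\tfrac1{100}\}+\sigma\big)^p-(2\sigma)^p\Big)_+.
\]
We have $(2\sigma)^p\le0.051$. The maximum $\bar h$ of $h$ lies in $[0.93,1]$ and is attained exactly on $M=\{y:\min\{|y|,|y-1|\}\ge\frac1{100}\}$. Set $\chi=h/(2\bar h)$ on $(-\infty,\frac12]$ and $\chi=1-h/(2\bar h)$ on $[\frac12,\infty)$. Let $\pi_0,\pi_1$ be the projections onto $[-\sigma,\sigma]$ and $[1-\sigma,1+\sigma]$. For $\theta$ uniform in $(0,1)$, let $g(y)=\pi_1y$ if $\theta<\chi(y)$, and $g(y)=\pi_0y$ otherwise. If $\chi(y)\le\chi(z)$, the mean $A$ of $|g(y)-g(z)|^p$ is
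\[
A=(1-\chi(z))|\pi_0y-\pi_0z|^p+\chi(y)|\pi_1y-\pi_1z|^p+(\chi(z)-\chi(y))|\pi_0y-\pi_1z|^p.
\]
We claim that
\begin{equation}\label{gain}
|y-z|^p-A\ge\tfrac13|h(y)-h(z)|.
\end{equation}

\textbf{Case 1:} $|y-z|\le\frac12$. By the symmetry $y\mapsto1-y$ we may assume that both points are at distance at least $\frac1{100}$ from $1$. If both lie in $M$, then \eqref{gain} holds because projections are $1$-Lipschitz. Otherwise $|y|<\frac1{100}$. Then $\pi_1y=\pi_1z$, and the last term of $A$ is at most $0.55|h(y)-h(z)|$. Put $y'=\max\{|y|,\sigma\}$ and $z'=\max\{|z|,\sigma\}$. We have $|y-z|\ge|\pi_0y-\pi_0z|+|y'-z'|$, so by concavity
\[
|y-z|^p-|\pi_0y-\pi_0z|^p\ge(2\sigma+|y'-z'|)^p-(2\sigma)^p\ge|h(y)-h(z)|.
\]

\textbf{Case 2:} $|y-z|>\frac12$ and one point lies in $M$. Then $\chi(z)-\chi(y)\le\frac12$, so $A\le0.6$, whereas $|y-z|^p\ge0.99$.

\textbf{Case 3:} $|y|<\frac1{100}$ and $|z-1|<\frac1{100}$. Put $b=|\pi_0y-\pi_1z|$. Then $A\le b^p-0.46(h(y)+h(z))$. Since $h(y)\ge p\,50^{1-p}|y-\pi_0y|$, and similarly for $z$,
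\[
b^p-|y-z|^p\le p\,2^{1-p}\big(|y-\pi_0y|+|z-\pi_1z|\big)\le0.05(h(y)+h(z)).
\]
This proves \eqref{gain}.

We apply \eqref{compare} to $\ell g(\cdot/\ell)$ and average. Let $s=\sigma\ell\ge1$, $f=h(u/\ell)$ and $F=\{d>s\}$. The competitor equals $u$ outside $F$ and has zero gradient in $F\cap B_\rho$. By \eqref{coarea}, its new jumps cost on average at most $0.55\,\ell^p\int_{B_\rho}|\nabla f|$. On $F$ we have $\ell^p|\nabla f|\le s^{p-1}|\nabla u|\le\frac12|\nabla u|^2+\frac12$. Thus, for a.e. $\rho<5$,
\[
\tfrac13\ell^p|Df|(B_\rho)\le C\ell^p\,\Hn(F\cap\partial B_\rho)+\tfrac12|F\cap B_\rho|,
\]
and \eqref{dg} follows. Take $s_k^p=(2-2^{-k})\ell^p/40$. The function $f$ associated with $s_k$ is at least $2^{-k}/160$ on $\{d>s_{k+1}\}$. The iteration in Lemma \ref{one} then gives $d^p\le\ell^p/20$ in $B_4$.

Finally, with $P=\{u>\ell/2\}$ and $\varphi=u-\ell\one_P$ we have $|\varphi|=d$. Lemma \ref{one} with $R=4$ and $s=1$ gives $d^p\le2$ in $B_3$.
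\end{proof}

\subsection{Propagation to smaller scales}
Let $\eps>0$ and $W\ge40$ be constants to be fixed in the next theorem. A \emph{profile} is a function $\omega=a+\ell\one_H$, where $H$ is an open affine half-space and
\[
\text{either}\quad\ell=0,\qquad\text{or}\quad p\le p_1\ \text{ and }\ \ell\ge W^{1/p}.
\]
A minimizer $u$ in $B_6$ is \emph{flat} if for some profile $\omega$
\[
e(u,\omega):=\int_{B_6}\min\{|u-\omega|,1\}^2\,dx<\eps.
\]
We use the following classical facts.
\begin{itemize}
\item Sets satisfying \eqref{quasi} obey uniform perimeter bounds and volume density estimates. They are compact in $L^1_{\rm loc}$, and their limits as $\eta\to0$ minimize perimeter. The usual comparison arguments apply, see \cite{Ma}.
\item A perimeter minimizer in $B_2(z)$ which is close enough in $L^1$ to a half-space $H$ with $z\in\partial H$ is bounded in $B_1(z)$ by a smooth minimal graph over $\partial H$ with small $C^1$ norm (De Giorgi's theorem, see \cite{Ma}).
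\item If $P$ minimizes perimeter in all small balls of radius $r$ up to an error $Cr^{n-1+\kappa}$, then its blow-ups are minimizing cones, and $\overline{\partial^*P}$ is a $C^1$ hypersurface near each point where a blow-up is a half-space \cite{Ta}.
\end{itemize}

\begin{theorem}\label{eps}
There are $\eps,\tau\in(0,\frac1{48})$ and $W\ge40$ such that the following holds. Let $u$ be a minimizer in $B_6$ with $e(u,\omega)<\eps$ for a profile $\omega=a+\ell\one_H$. Then:
\begin{itemize}
\item[(a)] $u_{y,\rho}$ is flat for all $y\in B_{1/2}$ and $\rho\le\tau$;
\item[(b)] if $\ell=0$, then $\Gamma\cap B_{1/2}=\emptyset$;
\item[(c)] if $\ell>0$, then $w\ge\ell/2$ at $\Hn$-a.e. point of $S_u\cap B_{1/2}$, and $\Gamma\cap B_{1/2}$ is empty or a $C^1$ hypersurface.
\end{itemize}
\end{theorem}
\begin{proof}
The constants are chosen in the order $\tau,\eps,W$, with $W\ge\eps^{-4}$. No constant $C$ in this proof depends on them. Assume $a=0$. Let $P=\{u>\ell/2\}$ if $\ell>0$. If $\ell=0$, read $P$ and all half-spaces below as $\emptyset$. Write $u=\ell\one_P+\varphi$, and let $\psi$ be the truncation of $\varphi$ at $\pm1$. For small $\eps$, the hypothesis and Lemma \ref{one} or \ref{two} give
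\begin{equation}\label{start}
|\varphi|^p\le2\ \text{ in }B_3,\qquad\int_{B_3}\psi^2\,dx\le\eps,\qquad|(P\triangle H)\cap B_3|\le\eps.
\end{equation}
If $\ell>0$, Lemma \ref{wall} applies in $B_4$, so $\Per(P;B_3)\le C$. It also applies in $B_3$ with $\eta=4\ell^{-p}\le4/W$.

\smallskip
\textbf{Step (i).} \emph{If $\eps$ is small and $W\ge W_0(\eps,\tau)$, then for $y\in B_{1/2}$ and $\rho\in[\tau^2,\tau]$ there is a half-space $H'$ with}
\begin{equation}\label{tilt}
|(P\triangle H')\cap B_{6\rho}(y)|\le C\eps\rho^{n+1}.
\end{equation}
Suppose first that $P$ minimizes perimeter in $B_3$. If $\dist(y,\partial H)\ge\frac14$, the density estimates give $P=H$ in $B_{1/8}(y)$. Otherwise let $z$ be the point of $\partial H$ nearest to $y$. In $B_1(z)$ the boundary of $P$ is the graph of a solution of the minimal surface equation with small $C^1$ norm. On the disc of radius $\frac34$ its $L^1$ norm is at most $\eps$. By interior elliptic estimates, its second derivatives are at most $C\eps$ on the disc of radius $\frac12$. A tangent plane gives \eqref{tilt}. The general case follows by compactness as $W\to\infty$ with $\eps,\tau$ fixed, after doubling $C$.

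\smallskip
\textbf{Step (ii).} \emph{We have}
\begin{equation}\label{cacc}
\mathcal D(B_2)+\mu(B_2\setminus\partial^*P)\le C\eps.
\end{equation}
If $\varphi$ is replaced by another function of modulus at most $2^{1/p}$, the surface energy on $\partial^*P\cap B_3$ changes by at most
\begin{equation}\label{traction}
C2^{1/p}\ell^{p-1}\le C(2W^{p-1})^{1/p}\le CW^{-1/2}\le C\eps^2.
\end{equation}
Choose $R\in(\frac52,3)$ with $\Hn(\partial B_R\cap\{|\varphi|>1\})\le C\eps$, and a cutoff $\zeta$ between $B_2$ and $B_{5/2}$. Replace $\varphi$ by $(1-\zeta^2)\psi$ in $B_R$. The new jump on $\partial B_R$ costs at most $C\eps$ by \eqref{start}. The other jumps outside $\partial^*P$ do not increase, and they disappear in $B_2$. Finally,
\[
|\nabla((1-\zeta^2)\psi)|^2\le(1-\zeta^2)|\nabla\psi|^2+4\psi^2|\nabla\zeta|^2.
\]
Minimality gives \eqref{cacc}.

\smallskip
\textbf{Step (iii).} \emph{For suitable constants, for all $y\in B_{1/2}$ and $\rho\in[\tau^2,\tau]$ there is $\omega'=a'+\ell'\one_{H'}$ with}
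\begin{equation}\label{onestep}
e(u_{y,\rho},\omega'_{y,\rho})<\eps,\qquad|a'|+|\ell'-\ell|\le1,\qquad\ell'=0\ \text{ if }\ell=0.
\end{equation}
Fix $\tau$, and suppose that this fails along a sequence of minimizers and exponents, with $\eps\to0$ and $W=\max\{\eps^{-4},W_0(\eps,\tau)\}$. We omit the index and pass to subsequences freely. The sets $H$ converge locally to $H_\infty$, which is an open half-space, $\emptyset$ or $\R^n$.

Let $v=\psi/\sqrt\eps$. Outside $\partial^*P$ we have $|\jump\psi|\le2w^p$ and $|\jump{\psi^2}|\le4w^p$. By \eqref{start} and \eqref{cacc}, $v$ and $\nabla v$ are bounded in $L^2(B_2)$, and
\[
|D^jv|(B_2\setminus\partial^*P)\le C\sqrt\eps,\qquad|D(v^2)|(B_2\setminus\partial^*P)\le C.
\]
By \eqref{trace}, the functions $v\one_P$, $v\one_{P^c}$ and $v^2$ are bounded in $BV_{\rm loc}(B_2)$. So $v^2$ is bounded in $L^{n/(n-1)}_{\rm loc}$. It follows that $v\one_P\to v_+$ and $v\one_{P^c}\to v_-$ strongly in $L^2_{\rm loc}(B_2)$, and that
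\begin{equation}\label{rare}
|B_{3/2}\cap\{|\varphi|>1\}|\le C\eps^{n/(n-1)}=o(\eps).
\end{equation}
By the density estimates, each compact subset of $H_\infty\cap B_2$ is eventually contained in $P$ up to a null set. Hence $v_+\in H^1(H_\infty\cap B_1)$ and $\one_P\nabla v\rightharpoonup\one_{H_\infty}\nabla v_+$ in $L^2(B_1)$.

Let $\xi\in C_c^\infty(B_1)$. By \eqref{rare} we can choose $R\in(1,\frac32)$ with $\Hn(\partial B_R\cap\{|\varphi|>1\})=o(\eps)$. Replace $\varphi$ by $\psi+\sqrt\eps\,\xi\one_P$ in $B_R$. Using \eqref{traction} and dividing by $\eps$, we get in the limit
\[
0\le\int_{H_\infty}\nabla v_+\cdot\nabla\xi\,dx+\frac12\int|\nabla\xi|^2\,dx.
\]
Since $\xi$ can be multiplied by any real number, $v_+$ is harmonic in $H_\infty\cap B_1$ with the Neumann condition on $\partial H_\infty\cap B_1$. By even reflection, $|v_+|+|\nabla v_+|\le C$ in $H_\infty\cap B_{3/4}$. The same holds for $v_-$ on the other side. Thus there are constants $c_\pm$, with $|c_\pm|\le C$, such that
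\[
\int_{B_{6\rho}(y)}|v-c_+\one_P-c_-\one_{P^c}|^2\,dx\le C\rho^{n+2}+o(1).
\]
Take $H'$ from \eqref{tilt}, $a'=\sqrt\eps\,c_-$ and $a'+\ell'=\ell+\sqrt\eps\,c_+$, with $c_+=c_-$ if $\ell=0$. By \eqref{tilt} and \eqref{rare},
\[
e(u_{y,\rho},\omega'_{y,\rho})\le\eps\big(C\tau^{2-2\alpha}+C\tau+o(1)\big).
\]
As $\alpha\le1/(2-\bar p)<1$, this is a contradiction if $\tau$ was fixed small enough.

\smallskip
\textbf{Step (iv).} The function $\omega'_{y,\rho}$ is a profile, since $\ell'\rho^{-\alpha}\ge\ell$. We can therefore iterate Step (iii) with the centre $y$ fixed. This gives \eqref{onestep} for all $\rho\le\tau$, with the bound $|a'|+|\ell'-\ell|\le\sum_{k\ge0}\tau^{k\alpha}\le2$, and proves (a).

Applying \eqref{start} to $u_{y,\rho}$, we find
\[
\dist(u,\{a',a'+\ell'\})\le2^{1/p}\rho^\alpha\qquad\text{in }B_{3\rho}(y).
\]
If $\ell=0$, then $u$ is continuous in $B_{1/2}$, which is (b).

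If $\ell>0$, then $\{u>a'+\ell'/2\}$ coincides with $P$ in $B_{3\rho}(y)$. So in $B_{1/2}$ the restrictions of $u$ to $P$ and to $P^c$ are H\"older continuous. Hence $S_u=\partial^*P$ there, up to a null set, and $w\ge\ell-2^{1+1/p}\ge\ell/2$. Moreover \eqref{quasi} holds in $B_{3\rho}(y)$ with $\eta\le C\rho^\kappa$, so the result of \cite{Ta} applies. Each blow-up cone of $P$ at a boundary point is within $\eps$ of a half-space in $L^1(B_3)$. By the argument of Step (i) it is smooth at its vertex, hence it is a half-space. This proves (c).
\end{proof}

From now on $\eps,\tau,W$ are fixed, and the constants $C$ may depend on them.

\subsection{Lower density bounds: case $p\in(0,1)$}

\begin{theorem}\label{allp}
Let $0<p\le\bar p<1$, $\beta>0$, and let $u$ be a minimizer in $\Omega$. Then
\begin{equation}\label{gradient}
|\nabla u(x)|\le C\beta^\alpha\dist(x,\Gamma\cup\partial\Omega)^{\alpha-1}\qquad\text{in }\Omega\setminus\Gamma,
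\end{equation}
and
\begin{equation}\label{lower}
\Hn(S_u\cap B_r(x))\ge cr^{n-1}\qquad\text{if }x\in\Gamma,\ B_r(x)\subset\Omega.
\end{equation}
Compact subsets of $\Gamma$ have upper Minkowski dimension at most $n-1+\kappa$.
\end{theorem}
\begin{proof}
Estimate \eqref{gradient} follows from \eqref{morrey}, since $u$ is harmonic outside $\Gamma$.

Let $m$ be a median of $u$ in $B_6$. The Poincar\'e inequality for the truncation of $u-m$ at $\pm1$ gives
\begin{equation}\label{poincare}
e(u,m)\le C\int_{B_6}|\nabla u|\,dx+C\int_{S_u\cap B_6}\min\{w,1\}^p\,d\Hn.
\end{equation}
If $0\in\Gamma$, the left side is at least $\eps$ by Theorem \ref{eps}(b). After rescaling,
\begin{equation}\label{lowerenergy}
\mathcal D(B_r(x))+\int_{S_u\cap B_r(x)}\min\{w,r^\alpha\}^p\,d\Hn\ge cr^{n-1+\kappa}\qquad\text{if }x\in\Gamma,\ B_r(x)\subset\Omega.
\end{equation}
Counting disjoint balls gives the bound on the dimension.

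If \eqref{lower} fails, there are minimizers $u_k$ in $B_1$, with exponents at most $\bar p$ and median zero, such that $0\in\overline{S_{u_k}}$ and $\Hn(S_{u_k})\to0$. Their gradients are bounded in $L^2$ by \eqref{morrey}. For each fixed level, their truncations are bounded in $BV$ and the jump parts of the derivatives tend to zero. A diagonal argument gives $v\in H^1(B_1)$ with $u_k\to v$ in measure and $\nabla u_k\rightharpoonup\nabla v$ in $L^2$. Adding test functions to $u_k$ shows that $\operatorname{div}\nabla u_k=0$. So $v$ is harmonic, and $|\nabla v|\le C$ in $B_{1/2}$. For a small fixed $\rho$ and large $k$, the function $(u_k)_{0,\rho}$ is then flat with a constant profile. This contradicts Theorem \ref{eps}(b).
\end{proof}

\section{Finiteness of the crack: case of small $p$}\label{sec:finite}

\begin{theorem}\label{main}
For every $n\ge2$ there are $p_0>0$ and $C$, depending only on $n$, such that the following holds. Let $0<p\le p_0$, $\beta>0$, let $u$ be a minimizer in $\Omega$, and let $\Gamma=\overline{S_u}\cap\Omega$. Then:
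\begin{itemize}
\item[(a)] $\Hn(\Gamma\setminus S_u)=0$, and for $x\in\Gamma$ with $B_{2r}(x)\subset\Omega$
\[
C^{-1}r^{n-1}\le\Hn(\Gamma\cap B_r(x))\le Cr^{n-1};
\]
\item[(b)] for $B_{2r}(x)\subset\Omega$ and $t>0$
\[
\Hn\big(S_u\cap B_r(x)\cap\{|\jump u|\le t\}\big)\le Cr^{n-1}\Big(\frac t{(\beta r)^\alpha}\Big)^p;
\]
\item[(c)] there is a relatively closed set $\Gamma_0\subset\Gamma$, whose compact subsets have upper Minkowski dimension at most $n-1-\kappa$, such that near each point of $\Gamma\setminus\Gamma_0$ the opening is essentially bounded away from zero and $\Gamma$ is a $C^1$ hypersurface.
\end{itemize}
\end{theorem}

In particular, the theorem applies to the solutions given by Proposition \ref{exist}. Throughout this section $p\le p_1$.

\subsection{A criterion for flatness}

\begin{lemma}\label{criterion}
There is $\delta>0$ with the following property. Let $u$ be a minimizer in $B_{16}$, $T^p\ge8W$ and $\Sigma=B_8\cap\{w>T\}$. Let $Z$ be the set of $(y,\nu)\in B_8\times\mathbb S^{n-1}$ such that both half-lines $y\pm(0,\infty)\nu$ meet $\Sigma$, and let $|Z|$ be its product measure. If
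\begin{equation}\label{three}
\int_{B_8}|\nabla u|\,dx+\mu(B_8\setminus\Sigma)+|Z|\le\delta,
\end{equation}
then $u$ is flat.
\end{lemma}
\begin{proof}
Suppose that $u_k,p_k,T_k$ satisfy the hypotheses with $\delta_k\to0$, and that no $u_k$ is flat.

\smallskip
\textbf{Step (i).} Round $u_k$ to a grid of step $\sqrt{\delta_k}$. By \eqref{grid} and Lemma \ref{area}, for a suitable shift the level sets form a Caccioppoli partition of $B_8$ with uniformly bounded total perimeter. Order its pieces by decreasing volume. By \cite[Theorem 4.19]{AFP}, a subsequence converges in measure, piece by piece, to a partition $\{P_i\}$ of $B_8$. Thus there are constants $c_i^k$ with $u_k-c_i^k\to0$ a.e. on $P_i$, along a subsequence. We may assume that each $|c_i^k-c_j^k|$ converges in $[0,\infty]$, and we merge the pieces for which this limit is zero. Then
\[
\Delta(x,y)=\lim_k\min\{|u_k(x)-u_k(y)|,1\}
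\]
exists for $x,y$ outside a null set, and vanishes exactly when $x,y$ lie in the same piece.

\smallskip
\textbf{Step (ii).} Let $x=y-a\nu$, $y$ and $z=y+b\nu$ lie in $B_8$, with $a,b>0$, and let $L$ be the chord through them. If $(y,\nu)\notin Z_k$, one of the segments $(x,y)$, $(y,z)$ misses $\Sigma_k$. By slicing \cite[Theorem 3.108]{AFP}, for almost every such triple
\[
\min\{|u_k(x)-u_k(y)|,|u_k(y)-u_k(z)|,1\}\le\int_L|\nabla u_k|\,d\mathcal H^1+\sum_{L\cap S_{u_k}\setminus\Sigma_k}w_k^{p_k}.
\]
The integral of the right side over $(y,\nu)$ is at most $C\delta_k$. Hence $\min\{\Delta(x,y),\Delta(y,z)\}=0$ for almost every triple.

Let $P$ be any union of pieces. We have shown that $\one_P(y)\ge\one_P(x)+\one_P(z)-1$ for almost every triple. The averages of $\one_P$ over small balls are continuous, so they satisfy this inequality for every triple. Thus the density points of $P$ form a convex set, and so do those of $B_8\setminus P$. These two sets are disjoint and fill $B_8$ up to a null set. Therefore $P$ is the intersection of $B_8$ with a half-space. Two disjoint sets of this kind with positive measure have an essentially convex union only if they are complementary. So there are at most two pieces, and
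\[
u_k-a_k-\ell_k\one_H\to0\quad\text{in measure in }B_8
\]
for some half-space $H$ and some $a_k\in\R$, $\ell_k\ge0$, along a subsequence.

\smallskip
\textbf{Step (iii).} Since $u_k$ is not flat, $\ell_k^{p_k}<W$ for large $k$. We apply Lemma \ref{one} to $u_k-a_k$, with $P=\emptyset$, $R=8$ and $s=\ell_k+1$. It shows that all jumps in $B_7$ satisfy $w_k^{p_k}\le4(W+1)\le8W$, so $\Sigma_k$ does not meet $B_7$. By \eqref{poincare} and \eqref{three}, $u_k$ is flat with a constant profile for large $k$. This is a contradiction.
\end{proof}

\subsection{The set where flatness fails}
For a minimizer $u$ in $B_{16}$ and $r\le1$ we set
\[
\mathcal B_r=\{x\in B_2:\ u_{x,r}\text{ is not flat}\},\qquad\Gamma_r=\{x\in B_4:\ \dist(x,\Gamma)<r\}.
\]
By \eqref{lowerenergy} and Lemma \ref{area}, at most $Cr^{1-n-\kappa}$ disjoint balls of radius $r$ have their centres in $\Gamma\cap B_5$. By \eqref{gradient}, $u_{x,r}$ is flat when $\dist(x,\Gamma\cup\partial B_{16})/r$ is large. Hence there is a power of two $K=K(n)\ge8$ such that
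\begin{equation}\label{tube}
|\Gamma_r|\le Cr^{1-\kappa},\qquad\mathcal B_r\subset\Gamma_{Kr}\ \text{ if }Kr\le1.
\end{equation}
In particular $|\mathcal B_r|\le Cr^{1-\kappa}$ for all $r\le1$. We improve this estimate first at one scale and then at all scales.

\begin{proposition}\label{scale}
For small $p$ and every minimizer in $B_{16}$, there is $s\le1/2$ such that
\[
s^{-\kappa}\le64W\qquad\text{and}\qquad|\mathcal B_s|\le Cp^{1/3}s.
\]
\end{proposition}
\begin{proof}
Call $s$ dyadic if $s=2^{-j}$ for an integer $j\ge0$. For any $a\in(0,1]$, at least $1/p$ dyadic numbers satisfy $s^\kappa\in[a/2,a]$.

\smallskip
\textbf{Step (i): elastic energy.} Set
\[
I(s)=s^{\alpha-1}\int_{\Gamma_s}|\nabla u|\,dx,\qquad a_i=\mathcal D(\Gamma_{2^{-i}}\setminus\Gamma_{2^{-i-1}})^{1/2}.
\]
Since $1-\kappa=2(1-\alpha)$ and $|\Gamma|=0$, the Cauchy--Schwarz inequality and \eqref{tube} give
\[
I(2^{-j})\le C\sum_{i\ge j}2^{-(i-j)(1-\alpha)}a_i.
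\]
As $1-\alpha\ge1/3$, Young's inequality for convolutions yields
\begin{equation}\label{sumI}
\sum_{s\text{ dyadic}}I(s)^2\le C\mathcal D(B_4)\le C.
\end{equation}

\smallskip
\textbf{Step (ii): small jumps.} By \eqref{sumI} there is a dyadic $s_1$ with $s_1^\kappa\ge1/2$ and $I(s_1)\le Cp^{1/2}$. Put $t=p^{1/6}s_1^\alpha$, so that $1/4\le t^p\le1$. Let $\zeta$ be the product of $(1-\dist(\cdot,\Gamma)/s_1)_+$ and a cutoff between $B_3$ and $B_4$. By \eqref{taper} and \eqref{tube},
\begin{equation}\label{few}
\mu(B_3\cap\{w\le t\})\le Ct^2s_1^{-1-\kappa}+Ct^{p-1}s_1^{1-\alpha}I(s_1)\le Cp^{1/3}+Cp^{-1/6}I(s_1)\le Cp^{1/3}.
\end{equation}

\smallskip
\textbf{Step (iii): the other jumps.} Let $\Sigma=B_3\cap\{w>t\}$. Since $t^p\ge1/4$, Lemma \ref{area} gives $\Hn(\Sigma)\le C$. Let $Z_s$ be the set of $(y,\nu)\in B_3\times\mathbb S^{n-1}$ such that both segments $y\pm(0,16s)\nu$ meet $\Sigma$.

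Fix $\nu$. The number of points of $\Sigma$ on a line parallel to $\nu$, integrated over these lines, is at most $\Hn(\Sigma)$. On a line where this number is finite, almost every $y$ with $(y,\nu)\in Z_s$ lies in a gap of length $\lambda\le32s$ between consecutive points of $\Sigma$. For each gap, the sum of $\lambda/s$ over the dyadic $s\ge\lambda/32$ is at most $64$. Therefore
\begin{equation}\label{sumZ}
\sum_{s\text{ dyadic}}\frac{|Z_s|}s\le C\Hn(\Sigma)\le C.
\end{equation}

\smallskip
\textbf{Step (iv): choice of the scale.} Consider the dyadic $s$ with $32W\le s^{-\kappa}\le64W$. For small $p$ they satisfy $2Ks\le1$. By \eqref{sumI} and \eqref{sumZ}, one of them satisfies
\[
I(2Ks)\le Cp^{1/2},\qquad|Z_s|\le Cps.
\]
The number $T=ts^{-\alpha}$ satisfies $T^p\ge8W$. For $x\in\mathcal B_s$, Lemma \ref{criterion} shows that the left side of \eqref{three}, written for $u_{x,s}$ and this $T$, exceeds $\delta$. Moreover $B_{8s}(x)\subset\Gamma_{2Ks}\cap B_3$ by \eqref{tube}. We integrate over $x\in\mathcal B_s$ and use Fubini's theorem:
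\begin{align*}
\delta|\mathcal B_s|&\le Cs^{1-\alpha}\int_{\Gamma_{2Ks}}|\nabla u|\,dx+Cs^{1-\kappa}\mu(B_3\cap\{w\le t\})+C|Z_s|\\
&\le Cs^{1-\kappa}\big(p^{1/2}+p^{1/3}\big)+Cps,
\end{align*}
where \eqref{few} was used in the second line. Since $s^{-\kappa}\le64W$, and $\delta,W$ depend only on $n$, the claim follows.
\end{proof}

\begin{proposition}\label{decay}
There is $p_0=p_0(n)>0$ such that, for $p\le p_0$, every minimizer in $B_{16}$ satisfies
\[
|\mathcal B_r\cap B_1|\le Cr^{1+\kappa}\qquad\text{for all }r\le1.
\]
\end{proposition}
\begin{proof}
Fix $p$. Let $b(r)$ be the supremum of $r^{-1-\kappa}|\mathcal B_r\cap B_1|$ over all minimizers in $B_{16}$, and let $r_0=\tau(64W)^{-1/\kappa}$. For $r\in[r_0,1]$, \eqref{tube} gives $b(r)\le Cr_0^{-2\kappa}\le C_1$, with $C_1$ depending only on $n$.

Let $r<r_0$, let $u$ be a minimizer in $B_{16}$, and take $s$ from Proposition \ref{scale}. Then $r\le\tau s$. Let $\{x_i\}$ be a maximal $s$-separated subset of $\mathcal B_r\cap B_1$. If $u_{x,s}$ were flat for some $x\in B_{s/2}(x_i)$, then $u_{x_i,r}$ would be flat by Theorem \ref{eps}(a). So the disjoint balls $B_{s/2}(x_i)$ lie in $\mathcal B_s$, and their number is at most $Cp^{1/3}s^{1-n}$. The balls $B_s(x_i)$ cover $\mathcal B_r\cap B_1$. Applying the definition of $b$ to $u_{x_i,s}$, we get
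\[
r^{-1-\kappa}|\mathcal B_r\cap B_1|\le r^{-1-\kappa}\cdot Cp^{1/3}s^{1-n}\cdot s^n(r/s)^{1+\kappa}\,b(r/s)\le64CWp^{1/3}\,b(r/s).
\]
Choose $p_0$ so small that the last coefficient is at most $1$. Since $2r\le r/s\le1$, induction on $k$ gives $b\le C_1$ on $[2^{-k}r_0,1]$ for every $k$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let first $u$ be a minimizer in $B_{16}$, and let $r\le1$. If $x\in B_1\setminus\mathcal B_r$, then $\mu(B_{r/2}(x)\cap\{w\le r^\alpha\})=0$ by Theorem \ref{eps}(b),(c). For the other $x\in B_1$ we use \eqref{morrey}. By Fubini's theorem and Proposition \ref{decay},
\[
\mu(B_{1/2}\cap\{w\le r^\alpha\})\le Cr^{-n}\int_{\mathcal B_r\cap B_1}\mu(B_{r/2}(x)\cap\{w\le r^\alpha\})\,dx\le Cr^{2\kappa}.
\]
In other words, $\mu(B_{1/2}\cap\{w\le t\})\le Ct^{2p}$ for $t\le1$. Summing over the sets $\{2^{-k-1}t^p<w^p\le2^{-k}t^p\}$ gives
\[
\Hn(B_{1/2}\cap\{w\le t\})\le C\sum_{k\ge0}2^{k+1}t^{-p}\,4^{-k}t^{2p}\le Ct^p.
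\]
Taking $t=1$ and adding the bound of Lemma \ref{area}, we obtain $\Hn(S_u\cap B_{1/2})\le C$. The last displayed estimate therefore holds for all $t>0$.

For a general minimizer, scaling and a finite covering now give (b), together with
\[
\Hn(S_u\cap B_r(x))\le Cr^{n-1}\qquad\text{if }B_{2r}(x)\subset\Omega.
\]
In particular $\Hn\llcorner S_u$ is locally finite. Its $(n-1)$-dimensional density therefore vanishes at $\Hn$-a.e. point outside $S_u$ \cite[Theorem 2.56]{AFP}. By \eqref{lower}, it vanishes at no point of $\Gamma$. Hence $\Hn(\Gamma\setminus S_u)=0$, and (a) follows.

Finally, let $\Gamma_0$ be the complement in $\Omega$ of the union of all balls $B_{r/2}(x)$ such that $B_{6r}(x)\subset\Omega$ and $u_{x,r}$ is flat. This set is relatively closed, and it is contained in $\Gamma$ because $u$ is smooth outside $\Gamma$. Theorem \ref{eps} gives the stated properties near each point of $\Gamma\setminus\Gamma_0$. For a minimizer in $B_{16}$, every point of $B_1$ at distance less than $r/2$ from $\Gamma_0$ belongs to $\mathcal B_r$. By Proposition \ref{decay}, these points have measure at most $Cr^{1+\kappa}$. This gives the bound on the dimension and proves (c). \qed

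\begin{remark}
In the plane, for a suitable $A>0$, the function $A\varrho^\alpha\sin(\alpha\vartheta)$, $|\vartheta|<\pi$, is harmonic outside a half-line and satisfies the traction law $\partial_\nu u=\beta p\,w^{p-1}$ on it. Its opening tends to zero at the tip, and its gradient has the growth allowed by \eqref{gradient}. We do not know whether it is a minimizer.
\end{remark}

\begin{remark}
The lower bound \eqref{lower} holds for every $p\in(0,1)$. Hence, for any such $p$, the jump set of a minimizer is essentially closed as soon as it has locally finite area. Whether the area is locally finite for $p_0<p<1$ remains open.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Am} L. Ambrosio, \emph{Existence theory for a new class of variational problems}, Arch. Ration. Mech. Anal. 111 (1990), 291--322.
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
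\bibitem{Ba} G. I. Barenblatt, \emph{The mathematical theory of equilibrium cracks in brittle fracture}, Adv. Appl. Mech. 7 (1962), 55--129.
\bibitem{CCF} L. Caffarelli, F. Cagnetti, A. Figalli, \emph{Optimal regularity and structure of the free boundary for minimizers in cohesive zone models}, Arch. Ration. Mech. Anal. 237 (2020), 299--345.
\bibitem{CKN} J. Cheeger, B. Kleiner, A. Naor, \emph{Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$}, Acta Math. 207 (2011), 291--373.
\bibitem{CFI1} S. Conti, M. Focardi, F. Iurlano, \emph{Approximation of $SBV$ functions with possibly infinite jump set}, arXiv:2309.16557.
\bibitem{CFI2} S. Conti, M. Focardi, F. Iurlano, \emph{Superlinear free-discontinuity models: relaxation and phase-field approximation}, arXiv:2505.00852.
\bibitem{CF} V. Crismale, M. Friedrich, \emph{Quasistatic evolution of cohesive-type fracture}, arXiv:2607.02261.
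\bibitem{DMG} G. Dal Maso, A. Garroni, \emph{Gradient bounds for minimizers of free discontinuity problems related to cohesive zone models in fracture mechanics}, Calc. Var. Partial Differential Equations 31 (2008), 137--145.
\bibitem{DCL} E. De Giorgi, M. Carriero, A. Leaci, \emph{Existence theorem for a minimum problem with free discontinuity set}, Arch. Ration. Mech. Anal. 108 (1989), 195--218.
\bibitem{DLF} C. De Lellis, M. Focardi, \emph{The regularity theory for the Mumford--Shah functional on the plane}, arXiv:2308.14660.
\bibitem{DPF} G. De Philippis, A. Figalli, \emph{Higher integrability for minimizers of the Mumford--Shah functional}, Arch. Ration. Mech. Anal. 213 (2014), 491--502.
\bibitem{FRT} J. Fakcharoenphol, S. Rao, K. Talwar, \emph{A tight bound on approximating arbitrary metrics by tree metrics}, J. Comput. System Sci. 69 (2004), 485--497.
\bibitem{GK} D. Ghilli, K. Kunisch, \emph{On the monotone and primal-dual active set schemes for $\ell^p$-type problems, $p\in(0,1]$}, arXiv:1709.06506.
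\bibitem{Gi} E. Giusti, \emph{Direct Methods in the Calculus of Variations}, World Scientific, 2003.
\bibitem{KT} J. Kleinberg, \'E. Tardos, \emph{Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields}, J. ACM 49 (2002), 616--639.
\bibitem{Le} G. P. Leonardi, \emph{Infiltrations in immiscible fluids systems}, Proc. Roy. Soc. Edinburgh Sect. A 131 (2001), 425--436.
\bibitem{Ma} F. Maggi, \emph{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge University Press, 2012.
\bibitem{OA} OpenAI, \emph{Interior regularity of planar Mumford--Shah minimizers}, preprint, 2026, github.com/openai/math.
\bibitem{Ta} I. Tamanini, \emph{Regularity results for almost minimal oriented hypersurfaces in $\R^n$}, Quaderni del Dipartimento di Matematica dell'Universit\`a di Lecce, 1984.
\end{thebibliography}

\end{document}
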